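# A Resource Allocation Game and its Optimal Price of Anarchy under an Equal-Share Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much capacity is lost in the equilibria of Lee's resource allocation game, and which policy the provider should commit to. There are $n$ players with private demands of at most $b$, and a capacity $c$. Nobody requests more than his demand, and each request is granted in full or denied. We call a policy *safe* if it always grants requests of at most $c/n$, as the smallest-request-first (SRF) policy does.

For costless requests and arbitrarily correlated demands, we determine the largest fraction of the optimal throughput that a safe policy can guarantee in all equilibria, for every $b/c\in(1/n,1]$ and up to a factor $1-3/\sqrt n$. For $b=c$ this fraction tends to $1-\Omega=0.4328\ldots$, where $\Omega e^\Omega=1$. A reservation policy that needs no knowledge of the prior attains the limit. SRF is an optimal safe policy for two players and guarantees $0.41$ for every $n$, but it is not optimal when $b=c$ and $n$ is large.

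We also treat convex request costs with bounded i.i.d. demands. Every equilibrium of a water-filling lottery, which is not safe, has welfare within $b$ of the best possible under any policy and any strategies. For scarce capacity proportional to $n$, and under a non-degeneracy condition, we find the Gaussian limit of the load in all equilibria of SRF. Their welfare falls short of the optimum by at least order $\sqrt n$.

## I. Introduction

A provider of bandwidth, storage or computing power usually has two aims. It wants the capacity to be used, and it wants each user to be able to count on an equal share. The second aim is known in cluster scheduling as the sharing incentive [2]. If requests can be partly granted, the uniform (max-min fair) rule meets both aims and makes truthful requests optimal [3]. Sequential rationing with partial grants has been studied for passive users [4] and for strategic ones [5].

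When users are strategic, the usual measure of performance is the price of anarchy [6]. It has been bounded for proportional allocation with payments [7], [8]. In networked control, Paccagnan *et al.* [9] found the utility functions that optimize it in a class of games with complete information. These results do not cover private demands that are served on an all-or-nothing basis without payments.

Lee [1] introduced a Bayesian game for this setting, in which the smallest requests are served first (SRF). With complete information, Brams and Taylor [10] had used this rule to divide a dollar. Lee studied the shape of equilibrium strategies for two players with exponential demands, and in fluid and Gaussian approximations of large games. That paper gives no bound on the efficiency of equilibria. It closes by proposing the Stackelberg problem in which the provider chooses the policy.

In this paper we take up both questions. For costless requests and arbitrary priors, we prove an upper bound on the efficiency of every policy that guarantees equal shares. The bound holds even if the policy is randomized and designed for the given prior. Our main result, Theorem 7, is that one deterministic policy attains the bound up to a factor $1-3/\sqrt n$, simultaneously for all sizes of the largest demand. SRF attains the bound exactly for two players, and asymptotically in the mean-field scaling. It guarantees 41 percent of the optimal throughput in general, yet it is not always optimal.

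For bounded i.i.d. demands and convex costs, we solve the provider's welfare problem over all policies to within the size of one request. For scarce capacity proportional to $n$, and under a non-degeneracy condition, we also find the second-order limit of the exact equilibria of SRF, including mixed and asymmetric ones.

Several ideas come from earlier work. Our guarantees use random deviations with density proportional to $1/t$, as in the smoothness analysis of auctions [11], [12]. Here the deviation also depends on the request that the player actually makes. Our worst-case priors use equal-revenue distributions, and they mix contested and uncontested states as in Varian's model of sales [13]. The observation that a best response is a record high of the payoff function is from [1]. The lottery combines the uniform rule [3] with systematic sampling [14].

Section II gives the model, the upper bound and the two-player result. Section III treats $n$ players. Sections IV and V contain the first-order and Gaussian analyses of large games. Numerical examples and conclusions follow in Sections VI and VII. The proofs are in the appendices.

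## II. Resource Allocation Games

A provider has $c$ units for $n\ge2$ players. The demand vector $V=(V_1,\ldots,V_n)$ lies in $[0,b]^n$, where $c/n<b\le c$. Its law, the *prior*, is arbitrary except that $V$ is not almost surely zero. Player $i$ observes $V_i$ and requests $X_i$.

A *policy* is a possibly randomized rule that looks at the requests and grants a set of them whose sum is at most $c$. Let $A_i=X_i$ if the request of player $i$ is granted, and $A_i=0$ otherwise. His payoff is $\min\{A_i,V_i\}-\psi(X_i)$. SRF grants requests in increasing order until one does not fit, and orders ties uniformly at random. As in [1], we exclude requests above the demand.

**Assumption 1.** Requests satisfy $0\le X_i\le V_i$. The cost $\psi$ is non-decreasing, convex and continuously differentiable, with $\psi(0)=0$.

An *equilibrium* is a joint law of $(V,X)$ such that, almost surely, $X_i$ maximizes over $[0,V_i]$ the conditional expected payoff of player $i$ given $(V_i,X_i)$. This is a Bayes correlated equilibrium [15]. It includes every pure or mixed Bayes–Nash equilibrium, whatever additional signals the players see. Our examples of inefficiency are all pure Bayes–Nash equilibria, so the efficiency bounds below hold under either notion.

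**Definition 2.** A policy is *safe* if it grants every request of at most $c/n$ with probability one.

SRF is safe, because such a request is preceded by at most $n-1$ requests that are no larger.

The throughput and the optimal throughput are
$$W=\sum_iA_i,\qquad W^*=\min\Big\{c,\sum_iV_i\Big\}.$$
Put $\beta=b/c$ and $s=1/n$. For $\psi=0$, the *efficiency* $\mathcal E_n(\pi,\beta)$ of a policy $\pi$ is the infimum of $\mathsf EW/\mathsf EW^*$ over all priors and all equilibria. Its reciprocal is the price of anarchy. Let $\mathcal E_n^*(\beta)$ be the supremum of the efficiency over safe policies.

Until Section IV-B we take $c=1$, so that $b=\beta$, and we take $\psi=0$ except in Remark 9. A safe policy guarantees player $i$ the payoff $\min\{V_i,s\}$. Hence its equilibria satisfy
$$X_i\ge\min\{V_i,s\}.\tag{1}$$

### A. Conditional Expected Payoffs

Fix an equilibrium and let $U_i=\mathsf E[A_i\mid V_i,X_i]$. We call a random variable $R_i\in[0,1]$ a *headroom* of player $i$ if, with the other requests unchanged, each request $t<\min\{R_i,V_i\}$ would surely be granted. Deviations to requests just below $t$ show that
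$$t\Pr(R_i\ge t\mid V_i,X_i)\le U_i,\qquad 0<t\le V_i.\tag{2}$$

Let $g$ be a non-decreasing function on $[0,w]$ that vanishes near zero. Define its *price* by
$$\mathcal P(g)=\int_0^w\frac{g(t)}{t^2}\,dt+\frac{g(w)}w .$$

**Lemma 3.** If $R_i$ is a headroom and $0<w\le V_i$, then
$$\mathsf E[g(\min\{R_i,w\})\mid V_i,X_i]\le\mathcal P(g)\,U_i .$$
Both $g$ and $w$ may depend on $(V_i,X_i)$.

We use the lemma to move a player's payoff between states. Suppose that we find *credits* $K_i\ge0$ with $\mathsf EK_i\le\alpha\,\mathsf EA_i$, and with $\sum_iK_i\ge\rho W^*$ in almost every state. Then $\mathsf EW\ge(\rho/\alpha)\,\mathsf EW^*$. The prices we need involve
$$\Lambda_a(v)=\int_0^v\frac{(t-a)^+}{t^2}\,dt .$$

### B. A Limit for All Safe Policies

Define
$$\rho_n(\beta)=\min_{s\le w\le\beta}\ \frac{1+\int_w^\beta(1-t)t^{-2}\,dt}{2-s/w+\int_w^\beta t^{-2}\,dt}.\tag{3}$$
For $\beta=1$ the ratio equals $(1+w\ln w)/(w+1-s)$. Minimizing it shows that $\rho_n(1)$ is the root of
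$$e^{\rho-1}+(1-1/n)\rho=1.\tag{4}$$

**Proposition 4.** There is a prior on $[0,\beta]^n$ for which, under every safe policy, the requests $X_i=\min\{V_i,s\}$ form a Bayes–Nash equilibrium with $\mathsf EW=\rho_n(\beta)\,\mathsf EW^*$. Hence $\mathcal E_n^*(\beta)\le\rho_n(\beta)$.

In this prior, a player with a large demand does not know whether everybody else has one too. He therefore asks only for his equal share, even in states where most of the capacity is idle.

### C. Two-player Games

For two players the bound is exact.

**Theorem 5.** Let $n=2$, and let $\pi$ be a safe policy that grants both requests whenever their sum fits. Then $\mathcal E_2(\pi,\beta)=\mathcal E_2^*(\beta)=\rho_2(\beta)$. In particular, SRF is an optimal safe policy, and for $\beta=1$ its efficiency is $0.625\ldots$.

## III. Optimal Safe Policies for $n$ Players

Under SRF, a player who raises his request can lose his place in the queue. The reservation policy (RES) removes this penalty while remaining safe. It sets aside up to one equal share for every player and then visits the players in a fixed order. The reservation of a denied player is released to the later players.

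> **Algorithm 1. Reservation policy**
>
> For $i=1,\ldots,n$:
>
> 1. Set $R_i:=1-\sum_{j<i}A_j-\sum_{j>i}\min\{X_j,s\}$.
> 2. Set $A_i:=X_i$ if $X_i\le R_i$, and $A_i:=0$ otherwise.

The algorithm uses neither the prior nor $\beta$. We first record the headrooms of the two policies.

**Lemma 6.**

1. RES is a safe policy. In each of its equilibria, $R_i$ in Algorithm 1 is a headroom.
2. Under SRF,
$$R_i=\sup\Big\{t\ge0:\ t+\sum_{j\ne i}X_j\,\mathbb I(X_j\le t)\le1\Big\}$$
is a headroom. The request $X_i$ is granted if $X_i<R_i$ and denied if $X_i>R_i$.
3. Under SRF, let $L=1-W$. Every denied request exceeds $L$, and $R_i\ge L$ for all $i$. If no request is denied, then $R_i\ge L+X_i$.

Let $\rho_\infty(\beta)$ be the root in $(0,1/2]$ of
$$2\rho+\Lambda_{1-\rho}(\beta)=1.\tag{5}$$
On $[0,1/2]$ the left side increases continuously from zero to at least one, so the root exists and is unique. It equals $1/2$ for $\beta\le1/2$. For $\beta=1$, equation (5) reads $-\ln(1-\rho)=1-\rho$. Thus $\rho_\infty(1)=1-\Omega$, where $\Omega=0.5671\ldots$ solves $\Omega e^\Omega=1$.

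We can now state our main result.

**Theorem 7.** Let $\psi=0$, $n\ge2$ and $\beta\in(1/n,1]$.

1. RES has a pure Bayes–Nash equilibrium for every prior.
2. We have
$$\Big(1-\frac3{\sqrt n}\Big)\rho_n(\beta)\le\mathcal E_n(\mathrm{RES},\beta)\le\mathcal E_n^*(\beta)\le\rho_n(\beta).$$
3. For fixed $\beta$, both $\mathcal E_n(\mathrm{RES},\beta)$ and $\mathcal E_n^*(\beta)$ converge to $\rho_\infty(\beta)$. In particular, for $\beta=1$ the optimal price of anarchy of a safe policy tends to $1/(1-\Omega)=2.310\ldots$.

SRF comes close to this limit but does not reach it.

**Theorem 8.** Let $\psi=0$. For all $n\ge2$ and $\beta\in(1/n,1]$ we have $\mathcal E_n(\mathrm{SRF},\beta)\ge0.41$. On the other hand, $\limsup_n\mathcal E_n(\mathrm{SRF},1)<1-\Omega$.

**Remark 9.** The condition $\psi=0$ cannot simply be dropped. Let $\psi(x)=\kappa x$ with $0<\kappa<1$. Give weight $\kappa$ to the event that one uniformly chosen player has demand $1$ and the others have none. Give weight $(1-\kappa)/n$ to the event that all demands are $1$, and normalize.

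A player with demand $1$ is then alone with probability $\kappa$. Under any safe policy, a request above $s$ earns him at most zero. So $X_i=\min\{V_i,s\}$ is an equilibrium, and $\mathsf EW/\mathsf EW^*\le1/(\kappa n)$.

## IV. First-order Mean-Field Analysis

### A. Safe Policies

In the mean-field scaling, $b$ is fixed and $c=n\gamma$ with $\gamma<b$. After normalization this means that $\beta\to0$ and $s/\beta=\gamma/b$. In this regime both policies are asymptotically optimal among safe policies.

**Theorem 10.** Let $\psi=0$, and let $\pi$ be SRF or RES. For all $n\ge2$ and $\beta\in(1/n,1]$,
$$\frac{1-\beta}{2-s/\beta}\le\mathcal E_n(\pi,\beta)\le\mathcal E_n^*(\beta)\le\rho_n(\beta)\le\frac1{2-s/\beta}.$$
In the mean-field scaling all these terms tend to $b/(2b-\gamma)$.

With correlated demands, then, nearly half of the optimal throughput can be lost even though each player is negligible.

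### B. A Water-filling Lottery

This loss is caused by the exact guarantee of an equal share, as we now show. We return to general $c$ and general $\psi$. For a request vector $x$, let
$$\theta(x)=\max\Big\{\theta\in[0,b]:\ \sum_j\min\{x_j,\theta\}\le c-b\Big\}.$$
Put $q_i=\min\{1,\theta(x)/x_i\}$, with $q_i=1$ if $x_i=0$.

The *lottery* lays intervals of lengths $q_i$ end to end from the origin, in decreasing order of $x_i$. It draws $u$ uniformly from $[0,1)$ and grants the requests whose intervals contain one of $u,u+1,u+2,\ldots$. Request $i$ is granted with probability $q_i$. In particular, requests of at most $(c-b)/n$ are always granted.

*Welfare* is the expected sum of the payoffs. Define
$$J(x)=\min\Big\{c,\sum_ix_i\Big\}-\sum_i\psi(x_i),$$
$$T_n=\max_{0\le\tau\le b}\mathsf E\,J(\min\{V_1,\tau\},\ldots,\min\{V_n,\tau\}).$$

**Theorem 11.** The lottery never exceeds the capacity. Under Assumption 1, the following hold.

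1. For every prior, every equilibrium of the lottery has welfare at least $T_n-b$. If $\psi=0$, the lottery has efficiency at least $1-\beta$.
2. Suppose that demands are i.i.d., and that each player observes only his own demand and randomizes independently. Then no policy and no strategy profile give welfare above $T_n$.

For homogeneous independent players, the lottery therefore solves the provider's welfare problem to within $b$. It does so for every $n$, without knowing the demand distribution or the cost function.

## V. Gaussian Mean-Field Analysis

We now measure SRF against $T_n$. The Gaussian analysis in [1] replaces the probability of a grant by a normal approximation and studies the resulting game. We work with the exact equilibria of the $n$-player game.

**Assumption 12.** The demands are i.i.d. with a fixed law whose largest support point is $b$. Each player observes only his own demand and randomizes independently. The capacity is $c=n\gamma$ with $0<\gamma<\mathsf EV_1$. The root $\xi\in(0,b)$ of $\mathsf E\min\{V_1,\xi\}=\gamma$ satisfies
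$$\sigma^2:=\operatorname{Var}\min\{V_1,\xi\}>0,\qquad p:=\psi'(\xi)<1.$$

The last condition says that capacity, rather than cost, limits the requests. Let $h(x)=x-\psi(x)$ and
$$r(x)=\min_{\xi\le t\le x}\frac{h(\xi)+\psi(t)}t,\qquad \xi<x\le b.\tag{6}$$
The ratio in (6) is the grant probability at which request $t$ earns $h(\xi)$. It corresponds to the record-high sustaining equation of [1]. At $t=\xi$ the ratio equals one and has negative derivative. By convexity it is at least $p+(1-p)\xi/t$. Hence $p<r(x)<1$.

Let $S(x)=\sum_iX_i\,\mathbb I(X_i\le x)$. Let $\Phi$ be the standard normal distribution function, with $\Phi^{-1}(0)=-\infty$, and let $G(z)=\int_{-\infty}^z\Phi(u)\,du$.

**Theorem 13.** Under Assumptions 1 and 12, take any sequence of Bayes–Nash equilibria of SRF with $n\to\infty$. Put $z=\Phi^{-1}(r(b))$.

1. For each $x\in(\xi,b]$, the variable $(c-S(x))/(\sigma\sqrt n)$ converges in law to a normal variable with mean $\Phi^{-1}(r(x))$ and variance one.
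2. The probability that no request is denied tends to $r(b)$, and
$$\mathsf E[c-W]=\sigma G(z)\sqrt n+o(\sqrt n).$$
3. The welfare is at most
$$T_n-\sigma\sqrt n\int_{\Phi^{-1}(p)}^{z}(\Phi(u)-p)\,du+o(\sqrt n),$$
and the integral is positive.

**Remark 14.** Equilibria exist in these settings by a theorem of Carbonell-Nicolau and McLean [16]. A Bayesian game with independent types, compact metric action sets and bounded measurable payoffs has a Bayes–Nash equilibrium under two conditions. First, the sum of the payoffs is upper semicontinuous in the actions. Second, for each $\epsilon>0$, every pure strategy can be replaced by one that loses less than $\epsilon$ at every profile of types and opponents' actions, even when those actions are slightly perturbed.

Take the action to be the fraction of the demand that is requested. The expected grants of the lottery are those of the uniform rule, which are continuous, so both conditions hold. Under SRF, $W=\max_k\Sigma_k\,\mathbb I(\Sigma_k\le c)$, where $\Sigma_k$ is the sum of the $k$ smallest requests. This is upper semicontinuous. Also, if a request $x>0$ has a chance of being granted, then any smaller request is surely granted against all sufficiently close requests of the opponents. Scaling a strategy down slightly therefore gives the second condition.

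## VI. Numerical Examples

The table shows the optimal efficiency of safe policies for two players and for $n\to\infty$, computed from (3) and (5).

| $\beta=b/c$ | 0.6 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|
| $\rho_2(\beta)$ | 0.856 | 0.739 | 0.664 | 0.625 |
| $\rho_\infty(\beta)$ | 0.493 | 0.472 | 0.449 | 0.433 |

Next let $b=1$, $c=3n/8$ and $\psi=0$. For the worst correlated prior, the efficiency of SRF tends to $8/13$, and no safe policy does better.

If instead the demands are independent and uniform on $[0,1]$, then $\xi=1/2$, $\sigma^2=5/192$ and $r(x)=1/(2x)$. In every equilibrium of SRF, some request is denied with probability close to $1/2$, and about $0.064\sqrt n$ units are idle on average. Under the lottery the expected idle capacity is at most $1+o(1)$.

## VII. Conclusions

For costless requests and arbitrary priors, we have found the optimal price of anarchy of all-or-nothing policies that guarantee equal shares. The answer is exact for two players and asymptotically exact for many. SRF is optimal for two players and in the mean-field limit, and the reservation policy is asymptotically optimal for every demand size. For bounded i.i.d. demands with convex costs, a lottery is within one request of the optimum over all policies. Under Assumption 12, SRF loses at least order $\sqrt n$.

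We have not determined $\mathcal E_n^*(\beta)$ exactly for fixed $n\ge3$, nor the exact worst-case efficiency of SRF, which lies in $[0.41,1-\Omega)$. Our extremal priors are correlated, and the sharp constants for independent demands remain open.

## Appendix A. Proofs for Section II

**Proof of Lemma 3.** For $0\le\lambda<g(w)$, let $t_\lambda=\inf\{t:g(t)>\lambda\}>0$. By (2), the conditional probability that $g(\min\{R_i,w\})>\lambda$ is at most
$$\frac{U_i}{t_\lambda}=U_i\Big(\int_{t_\lambda}^w\frac{dt}{t^2}+\frac1w\Big).$$
Integrating over $\lambda$ gives the claim. ∎

**Proof of Proposition 4.** Let $w$ attain the minimum in (3). We describe the prior by unnormalized weights, and call a player with demand $\beta$ *large*.

- In the *crowded* state all players are large. Its weight is $1-s/w$.
- In the *solitary* state $t$, one uniformly chosen player is large and every other player has demand $(1-t)/(n-1)$. The parameter $t$ has weight $t^{-2}dt$ on $[w,\beta)$ and an atom of weight $1/\beta$ at $t=1$.

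The solitary states have total weight $1/w$. Since $t\ge s$, the small demands are at most $s$, and they are met in full.

Suppose that each large player requests $s$. The weighted sum of the payoffs of large players is
$$s\big(n(1-s/w)+1/w\big)=1,$$
and each player accounts for $1/n$ of it. Smaller requests earn less.

Consider a deviation to $u\in(s,\beta]$. A safe policy must grant all the other requests. So $u$ can be granted only in a solitary state with $t\ge u$. These states have weight at most $1/u$, and the deviating player is the large one in a fraction $1/n$ of them. His weighted payoff is at most $1/n$. The profile is therefore an equilibrium.

The small players receive $1-t$ in total, so the weighted throughput is the numerator in (3). We have $W^*=1$ in the crowded state and in the solitary states with $t<\beta$, and $W^*=\beta$ at $t=1$. So the weighted optimum is the denominator in (3). ∎

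**Proof of Theorem 5.** By Proposition 4, only the lower bound is needed. Put $\rho=\rho_2(\beta)\le1$ and $a=1-\rho/2$. Taking $w=\min\{a,\beta\}$ in (3) and rearranging gives
$$2\rho-\frac{\rho}{2\beta}+\Lambda_a(\beta)\le1.\tag{7}$$
By hypothesis, $R_i=\max\{1/2,1-X_{-i}\}$ is a headroom.

If $V_i\le1/2$, let $K_i=V_i$, which equals $A_i$ by (1). If $V_i=v>1/2$, let $K_i=g(\min\{R_i,v\})$, where
$$g(t)=\frac\rho2\,\mathbb I(t\ge1/2)+(t-a)^+\quad(t<v),\qquad g(v)=\rho v .$$
This function is non-decreasing, because $\rho v\ge\max\{\rho/2,\rho+v-1\}$. Its price is $2\rho-\rho/(2v)+\Lambda_a(v)$, which is at most one by (7). Hence $\mathsf EK_i\le\mathsf EA_i$.

It remains to check that $K_1+K_2\ge\rho W^*$. This is clear if both demands are at most $1/2$. If both exceed $1/2$, each credit is at least $\rho/2$. Suppose that $V_1>1/2\ge V_2$, so that $R_1=1-V_2$. If $R_1\ge V_1$, the credits sum to $\rho V_1+V_2$. Otherwise they sum to at least $\rho/2+(1-V_2-a)+V_2=\rho$. ∎

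## Appendix B. Proofs for Sections III and IV

**Proof of Lemma 6.** Under RES we claim that
$$\sum_{j<i}A_j+\sum_{j\ge i}\min\{X_j,s\}\le1,\qquad 1\le i\le n+1.$$
This holds for $i=1$, and $A_i\le R_i$ carries it from $i$ to $i+1$. So RES is feasible and $R_i\ge\min\{X_i,s\}$, which gives safety.

A deviation to $t\le s$ is thus granted. If $s<t\le V_i$, then $X_i\ge s$ by (1). The deviation leaves the reservation of player $i$ unchanged, and hence also the earlier decisions and $R_i$. It is granted if $t\le R_i$. This proves Statement 1.

Under SRF, a request $t<R_i$ fits even if it is last in its tie. If $X_i$ is granted, then so are all smaller requests. Every $t<X_i$ then satisfies the inequality that defines $R_i$, so $R_i\ge X_i$. This proves Statement 2.

The first denied request exceeds $L$, and the later ones are no smaller. So the requests of size at most $L$ are all granted and sum to at most $W$. Hence $R_i\ge L$. If nothing is denied, then $L+X_i+\sum_{j\ne i}X_j=1$, so $R_i\ge L+X_i$. ∎

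**Proof of Theorem 7.**

*Existence.* We define the strategies in the order $1,\ldots,n$, all satisfying (1). The reservations are then $\min\{V_j,s\}$, so the strategies of the players before $i$ determine $R_i$ as a function of $V$.

If $V_i\le s$, let player $i$ request $V_i$. Otherwise let him request the largest maximizer of $t\Pr(R_i\ge t\mid V_i)$ on $[s,V_i]$. This function of $t$ is upper semicontinuous and left-continuous, so the largest maximizer exists and is measurable in $V_i$. It is a best response, and the later choices do not affect it.

*Credits.* Fix any equilibrium. Put $\rho=\rho_\infty(\beta)$, $a=1-\rho\ge\rho$ and $\delta=n^{-1/2}$. For a given player write $v,x,R,A$ for $V_i,X_i,R_i,A_i$. We shall use the inequality $v-a\le\rho v$. There are three classes of players.

- **Low,** $x\le\rho v$. Let $K=\rho A+g(\min\{R,v\})$, where $g(t)=(t-a)^+$ for $t<v$ and $g(v)=\rho v$. If $v=0$, this is zero.
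- **Middle,** $\rho v<x\le a$. Let $K=A$.
- **High,** $x>a$. Let $K=g(\min\{R,x\})$, where $g(t)=(t-a)^+$ for $t<x$ and $g(x)=\rho$.

Both functions $g$ are non-decreasing. For a low player with $v>0$ the price is $\Lambda_a(v)+\rho$, which is at most $1-\rho$ by (5). For a high player it is $\Lambda_a(x)+\rho/x$. This expression has derivative $(x-1)/x^2\le0$ and equals $\rho/a\le1$ at $x=a$. By Lemma 3, $\mathsf EK_i\le\mathsf EA_i$.

Now add a bonus:
$$\tilde K_i=K_i+s\,\mathbb I(\min\{R_i,V_i\}\ge\delta).$$
Since $s/\delta=\delta$, inequality (2) gives $\mathsf E\tilde K_i\le(1+\delta)\mathsf EA_i$.

We have $A=x\,\mathbb I(R\ge x)$. Inspection of the three classes gives the first three of the following properties.

- (a) $\tilde K\ge\rho A$.
- (b) If $R<v$, then $\tilde K\ge(R-a)^+$.
- (c) If $R\ge v$, then $\tilde K\ge\rho v$ and $\tilde K\ge\min\{x,\rho\}$.
- (d) If $R\ge\delta$, then $\tilde K\ge\min\{x,s,\rho\}$.

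For a middle player, (b) holds because either $R<x\le a$, or $K=x>\rho v\ge v-a$. Property (d) follows from the bonus if $v\ge\delta$, and from (c) if $v<\delta$.

*The sum of the credits.* We show that $\sum_i\tilde K_i\ge\rho(1-\delta)W^*$ in every state.

Case 1: $R_j<\delta$ for some $j$. Take the last such $j$. Apply (a) to the earlier players and (d) to the later ones. Since $\min\{y,\rho\}\ge\rho y$ for $y\in[0,1]$,
$$\sum_i\tilde K_i\ge\rho\sum_{i<j}A_i+\rho\sum_{i>j}\min\{X_i,s\}=\rho(1-R_j)\ge\rho(1-\delta).$$

Case 2: $R_i\ge V_i$ for all $i$. By (c), the sum is at least $\rho\sum_iV_i$.

Case 3: $R_i\ge\delta$ for all $i$, and $R_j<V_j$ for some $j$. Take the first such $j$. Apply (c) to the earlier players and (d) to the later ones. The function $y\mapsto\min\{y,\rho\}$ is subadditive, so
$$\sum_{i\ne j}\tilde K_i\ge\min\{1-R_j,\rho\}.$$
By (b), player $j$ adds at least $(R_j-a)^+$. The total is at least $\rho$.

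We have proved that
$$\mathcal E_n(\mathrm{RES},\beta)\ge\frac{1-\delta}{1+\delta}\,\rho_\infty(\beta).\tag{8}$$

*Comparison with the upper bound.* The upper bounds in Statement 2 follow from Proposition 4. The lower bound is trivial for $n\le9$, so let $n>9$.

Suppose that $\beta\ge\delta$, and take $w=\min\{a,\beta\}\ge\delta$ in (3). By (5), the numerator minus $\rho$ times the denominator is
$$1-2\rho-\Lambda_a(\beta)+\rho s/w=\rho s/w\le\rho\delta .$$
The denominator is at least one, so
$$\rho_n(\beta)\le(1+\delta)\rho_\infty(\beta).\tag{9}$$
Since $(1-\delta)/(1+\delta)^2\ge1-3\delta$, Statement 2 follows from (8) and (9).

If $\beta<\delta$, then Theorem 10, whose proof below is independent of this one, gives $\mathcal E_n(\mathrm{RES},\beta)\ge(1-\delta)\rho_n(\beta)$. Finally, Statement 3 follows from (8), (9) and Proposition 4. ∎

**Proof of Theorem 8.**

*Credits.* Put $\rho=0.41$, $a=0.59$ and $\lambda(t)=\rho/\max\{\rho,1-t\}$. Use the headroom of SRF and the three classes of the preceding proof. Middle and high players get the same credits as there, without the bonus. The price bound for high players needed only $\rho\le1/2$. Players with zero demand get no credit.

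A low player with $v>0$ has $0<x\le\rho$ by (1). Give him $K=g(\min\{R,v\})$, where
$$g(t)=x\lambda(t)\,\mathbb I(t\ge x)+(t-a-x)^+\quad(t<v),\qquad g(v)=\rho v.$$
This is non-decreasing, since $g(t)\le\max\{x,v-a\}\le\rho v$ for $t<v$. Its price is largest when $v=1$, where it equals
$$C(x)=\rho+x\int_x^1\frac{\lambda(t)}{t^2}\,dt+\Lambda_{a+x}(1)=\rho+x+\rho x\ln\frac{a(1-x)}{\rho x}-\ln(a+x).$$
We have
$$C'(x)=1+\rho\ln\frac{a(1-x)}{\rho x}-\frac\rho{1-x}-\frac1{a+x},\qquad C''(x)=\frac1{(a+x)^2}-\frac{\rho}{x(1-x)^2}.$$
For $x\ge0.02$, the first term of $C''$ is below $2.7$ and the subtracted term is at least $27\rho/4>2.7$. For $x<0.02$, they are below $3$ and above $20$, respectively. So $C$ is concave.

Direct evaluation gives $C(0.15)<0.991$ and $0<C'(0.15)<0.03$. On $(0,0.41]$ we therefore have $C<0.991+0.03\cdot0.26<1$. Hence $\mathsf EK_i\le\mathsf EA_i$ for all $i$.

*The sum of the credits.* We show that $\sum_iK_i\ge\rho W^*$. If a high player is granted, his credit alone is $\rho$. Assume that none is. By Lemma 6, every granted player has $K_i\ge X_i\lambda(L)$. These credits sum to at least $W\lambda(L)=\min\{W,\rho\}$. We may thus assume that $W<\rho$, so that $L>a$ and $\lambda(L)=1$.

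- If a player $j$ is denied, then $X_j>L>a$ and $R_j\ge L$. He is high, and $K_j\ge L-a$. The total is at least $W+L-a=\rho$.
- If nobody is denied and a low player $j$ has $R_j<V_j$, then $R_j\ge L+X_j$ gives $K_j\ge X_j+L-a$. Again the total is at least $\rho$.
- In the remaining case, $K_i\ge\rho V_i$ for all $i$.

This proves the lower bound.

*SRF is not optimal.* Adding players with zero demand does not affect SRF. It suffices to find one number of players $m$ and one equilibrium with ratio below $1-\Omega$.

Use the solitary states of Proposition 4 with $m$ players, $\beta=1$ and $w=\Omega$. Let $k=\lfloor m/2\rfloor$. Put $N_j=m/j$ for $j\le k$ and $N_{k+1}=1/\Omega<N_k$. Replace the crowded state by states $j=1,\ldots,k$. In state $j$, a uniformly chosen set of $m-j+1$ players have demand $1$ and the others have none. The weight of this state is $(N_j-N_{j+1})/(m-j+1)$.

Let $X_i=\min\{V_i,1/m\}$, and count each state once for every large player in it. The total weight is then $N_1=m$, so the large players earn $1$ in total. In state $j$, a deviation to $u$ can be granted only if $u\le j/m$. By the choice of $N_j$, all the states in which it can be granted have counted weight at most $1/u$. As in Proposition 4, the profile is an equilibrium.

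Its weighted throughput is $1+\int_\Omega^1(1-t)t^{-2}dt=1/\Omega-\Omega$. The weighted optimum is $1/\Omega+M$, where
$$M=\sum_{j\le k}\frac{N_j-N_{j+1}}{m-j+1}\ge\sum_{j<k}\frac{1+(j-1)/m}{j(j+1)}=1+\frac{\ln m-O(1)}m .$$
For large $m$ we have $M>1$. The ratio is then below $(1/\Omega-\Omega)/(1/\Omega+1)=1-\Omega$. ∎

**Proof of Theorem 10.** The upper bounds follow from Proposition 4 and the choice $w=\beta$ in (3).

Let $H$ be the event that $R_i>\beta$ for all $i$, and let $D=\mathsf E[\mathbb I(H)\sum_iV_i]$. Inequality (2) with $t=V_i$ gives
$$\mathsf EW\ge D.\tag{10}$$
On $H$ all requests are granted, and $X_i\ge(s/\beta)V_i$ by (1).

Off $H$ we have $W\ge1-\beta$. For SRF this follows from $R_j\ge L$. For RES, take the last $j$ with $R_j\le\beta$. All later requests are granted, so $W\ge1-R_j$. Therefore
$$\mathsf EW\ge(s/\beta)D+(1-\beta)\Pr(H^c).$$
Adding $1-s/\beta$ times (10) gives
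$$(2-s/\beta)\,\mathsf EW\ge D+(1-\beta)\Pr(H^c)\ge(1-\beta)\,\mathsf EW^*.\qquad∎$$

**Proof of Theorem 11.** Let $f(y)$ be the request whose interval contains $y$, and let $f=0$ beyond the last interval. Since $f$ is non-increasing, the granted total is
$$\sum_{k\ge0}f(u+k)\le b+\int_0^\infty f(y)\,dy=b+\sum_iq_ix_i\le c .$$

For Statement 1, fix $\tau$ and let player $i$ deviate to $\min\{V_i,\tau\}$. All requests are at most the demands, and $\theta$ is non-increasing. So his expected grant in each state is at least $\min\{V_i,\tau,\theta(V)\}$. These amounts sum to $\sum_i\min\{V_i,\tau\}$ if $\tau\le\theta(V)$, and to $c-b$ otherwise. Summing the equilibrium conditions shows that welfare is at least
$$\mathsf E\Big[\min\Big\{c-b,\sum_i\min\{V_i,\tau\}\Big\}-\sum_i\psi(\min\{V_i,\tau\})\Big].$$
The best $\tau$ gives at least $T_n-b$. For $\psi=0$, the choice $\tau=b$ gives at least $(1-\beta)\mathsf EW^*$.

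For Statement 2, welfare is at most $\mathsf EJ(X)$, and $J$ is concave and symmetric. By Jensen's inequality we may replace $X_i$ by $m_i(V_i)=\mathsf E[X_i\mid V]$. Permuting the functions $m_i$ among the players does not change the expectation. By concavity we may then replace all of them by their average $m$, which satisfies $0\le m(v)\le v$.

Choose $\tau$ with $\mathsf E\min\{V_1,\tau\}=\mathsf E\,m(V_1)$. For every $u$,
$$\mathsf E\min\{m(V_1),u\}\le\mathsf E\min\{V_1,\tau,u\}.$$
For $u\le\tau$ this follows from $m(v)\le v$, and for $u>\tau$ from the choice of $\tau$. Since the means are equal, every concave function has at least as large an expectation at $\min\{V_1,\tau\}$ as at $m(V_1)$ [17, Sec. 3.A]. By independence we can make this replacement in one coordinate after another. Hence $\mathsf EJ(X)\le T_n$. ∎

## Appendix C. Proof of Theorem 13

Let $Y_i=\min\{V_i,\xi\}$, and let $S_{-i}$ denote $S$ without player $i$. Let $Q_i(t)$ be the probability that request $t$ of player $i$ is granted. By independence it does not depend on his demand.

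Put $P_i(t)=tQ_i(t)-\psi(t)$, so that $P_i(t)\le h(t)$. Call $t>0$ a *record* of player $i$ if it maximizes $P_i$ on $[0,t]$. Almost every positive equilibrium request is a record. Fix $x\in(\xi,b]$.

*Step 1: requests are not much below $Y_i$.* Let $\xi_n=\xi-n^{-1/4}$. A request $t\le\xi_n$ is granted if $\sum_{j\ne i}\min\{V_j,\xi_n\}\le c-b$. This sum has mean at most $c-n^{3/4}\Pr(V_1\ge\xi)$ and variance $O(n)$. By Chebyshev's inequality, $Q_i(t)\ge1-O(n^{-1/2})$ for $t\le\xi_n$. Thus there is a sequence $\epsilon_n\to0$ such that, for all $i$ and $v$,
$$\sup_{t\le v}P_i(t)\ge h(\min\{v,\xi\})-\epsilon_n.\tag{11}$$
It follows that $h(X_i)\ge h(Y_i)-\epsilon_n$. Since $h'\ge1-p$ on $[0,\xi]$,
$$X_i\ge Y_i-\epsilon_n/(1-p).\tag{12}$$

*Step 2: the load fits with probability at least $r(x)-o(1)$.* We first show that ties do not matter at a record $t$. Put
$$\overline Q=\Pr(t+S_{-i}(t^-)\le c),\qquad \underline Q=\Pr(t+S_{-i}(t)\le c).$$
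Every smaller request is granted with probability at least $\overline Q$. Since $t$ is a record, $Q_i(t)\ge\overline Q$. Player $i$ is last in a tie with probability at least $1/n$, so $Q_i(t)\le\overline Q-(\overline Q-\underline Q)/n$. Hence $Q_i(t)=\underline Q$.

Next, $Q_i(t)\ge r(x)-o(1)$ uniformly over all players and all records $t\le x$. For $t\le\xi_n$ this is in Step 1. For $\xi_n<t\le\xi$, inequality (11) gives $Q_i(t)\ge1-\epsilon_n/\xi_n$. For $t>\xi$, it gives $Q_i(t)\ge r(x)-\epsilon_n/\xi$.

For fixed $n$, let $\mu$ be the sum of the laws of the requests. If $\mu((0,x])=0$, then $S(x)=0$. Otherwise there are records $t_k\le x$, of players $i_k$, with $\mu((t_k,x])\to0$. To find them, consider the top of the support of $\mu$ restricted to $(0,x]$. Take this point if it is an atom, and take records approaching it if it is not.

If $t_k+S_{-i_k}(t_k)\le c$ and no request lies in $(t_k,x]$, then $S(x)\le c$. So $\Pr(S(x)\le c)\ge Q_{i_k}(t_k)-\mu((t_k,x])$. Letting $k\to\infty$, we conclude in both cases that
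$$\Pr(S(x)\le c)\ge r(x)-o(1).\tag{13}$$

*Step 3: most requests are close to $Y_i$.* Apply (13) with $x=b$. Since $r(b)>0$ and $\operatorname{Var}S(b)=O(n)$, Chebyshev's inequality gives $\mathsf ES(b)\le c+O(\sqrt n)$. Also $\sum_i\mathsf EY_i=c$. With (12), this yields
$$\sum_i\mathsf E|X_i-Y_i|=\mathsf ES(b)-c+2\sum_i\mathsf E(Y_i-X_i)^+=o(n).\tag{14}$$

*Step 4: the reverse inequality.* Let $\pi_n=\Pr(S(x)\le c-b)$, and fix $t\in(\xi,x)$. Then $Q_i(t)\ge\pi_n$ for every $i$. On the event $V_i\ge t$, optimality of $X_i$ and concavity of $h$ give
$$t\pi_n-\psi(t)\le h(X_i)\le h(\xi)+|X_i-Y_i|.$$
This event has a fixed positive probability, because $t<b$. Average over the event and over the players, and use (14). We obtain $\limsup_n\pi_n\le(h(\xi)+\psi(t))/t$. Taking the infimum over $t$,
$$\limsup_n\pi_n\le r(x).\tag{15}$$

*Step 5: the normal limit.* The variables $D_i=X_i\,\mathbb I(X_i\le x)-Y_i$ are independent and bounded by $b$ in absolute value. They also satisfy $|D_i|\le(1+b/(x-\xi))|X_i-Y_i|$. By (14), $\operatorname{Var}\sum_iD_i=o(n)$.

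The central limit theorem for $\sum_iY_i$ now shows that $(S(x)-\mathsf ES(x))/(\sigma\sqrt n)$ converges to a standard normal variable. Its distribution functions converge uniformly, since $\Phi$ is continuous.

Put $z_n=(c-\mathsf ES(x))/(\sigma\sqrt n)$. Both $\Pr(S(x)\le c)$ and $\pi_n$ equal $\Phi(z_n)+o(1)$. By (13) and (15), $z_n\to\Phi^{-1}(r(x))$. This proves Statement 1.

No request is denied exactly when $S(b)\le c$. If some request is denied, then $c-W<b$. Hence
$$(c-S(b))^+\le c-W\le(c-S(b))^++b.$$
The variables $(c-S(b))/\sqrt n$ have bounded second moments, and $\mathsf E(z-Z)^+=G(z)$ for a standard normal $Z$. Statement 2 follows.

*Step 6: welfare.* The convex function $\psi(t)-pt$ attains its minimum on $[0,V_i]$ at $Y_i$. Therefore
$$\sum_i\mathsf E\psi(X_i)\ge n\,\mathsf E\psi(Y_1)+p\,(\mathsf ES(b)-c).$$
By Step 5, the welfare is at most
$$n\,\mathsf Eh(Y_1)-\sigma\sqrt n\,\big(G(z)-pz\big)+o(\sqrt n).\tag{16}$$

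For real $y$, choose $\tau_n\to\xi$ with $\mathsf E\min\{V_1,\tau_n\}=\gamma-\sigma y/\sqrt n$. The variance of $\sum_i(\min\{V_i,\tau_n\}-Y_i)$ is $o(n)$. As in Step 5,
$$\mathsf E\min\Big\{c,\sum_i\min\{V_i,\tau_n\}\Big\}=c-\sigma G(y)\sqrt n+o(\sqrt n).$$
Since $\psi'$ is continuous, the expected cost of these requests is $n\,\mathsf E\psi(Y_1)-p\sigma y\sqrt n+o(\sqrt n)$. So $T_n$ is at least the expression (16) with $y$ in place of $z$.

The difference between $T_n$ and the welfare is therefore at least $\sigma\sqrt n\int_y^z(\Phi(u)-p)\,du+o(\sqrt n)$. Letting $y\downarrow\Phi^{-1}(p)$ gives Statement 3. The integral is positive because $\Phi(z)=r(b)>p$. ∎
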